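# UNIFORM BAGGING UNDER DEPENDENCE: AN EXPONENTIAL COST AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging is a sample-optimal PAC learner for independent data. We determine its cost on a Markov trajectory with mixing time $T$. For realizable problems of VC dimension $d$, the usual bootstrap needs a worst-case trajectory length of order $(dT/\varepsilon)\min\{e^{\Theta(T)},\log(1/\varepsilon)\}$ to reach expected error $\varepsilon$. Under adversarially robust loss it needs $e^{\Theta(T)}d/\varepsilon$. Our upper and lower bounds match at every bootstrap size, up to universal constants, one of which is in the exponent. The lower bounds hold for every empirical risk minimizer and every number of voters, already when the examples are overlapping windows of an independent series. The upper bounds cover all chains with the given mixing time, and follow from a logarithm-free margin bound that needs neither realizability nor exact fitting. On the refresh chain, the cost is quadratic in $T$. These penalties come from the resampling rule. Bagging $\Theta(d+\log(1/\delta))$ contiguous blocks attains the optimal length $\Theta(T(d+\log(1/\delta))/\varepsilon)$ for both losses without knowing $T$.

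## 1 Introduction

The guarantees for bagging rest on the rows that each voter leaves out. Under dependence, leaving out a row need not leave out any information. If examples are overlapping windows of length $T$, each measurement is copied into $T$ rows, and a bootstrap sample avoids all of them with probability about $e^{-T}$. The voters then receive different rows but nearly the same evidence.

Anonymous (2026) asks whether uniform bagging wastes the information in a dependent trajectory. That paper finds no waste on a noisy refresh family with $d$ observable cells, where the minimax rate is $\sqrt{dT/n}$. It also obtains this rate, up to logarithms, for VC classes containing the Bayes rule. In both cases a single empirical risk minimizer (ERM) already achieves the rate, so the vote has nothing to repair. We ask the question in the regimes where voting is essential. In realizable classification, one ERM loses a logarithm that bagging removes (Larsen, 2023). Under adversarially robust loss, one ERM can fail to learn at all, while bagging is optimal (Montasser, 2026; Hanneke & Shaeiri, 2026).

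We first determine the worst-case risk of uniform bagging with $b$ draws from $n$ observations. It is governed by $\tau=bT/n$, the number of draws per mixing time. The risk has order $d/b$ when $\tau\le1$ and grows exponentially in $\tau$ afterwards. The rate $dT/n$ therefore requires $b\asymp n/T$, a choice that depends on the unknown mixing time.

We then show that resampling a few long blocks attains this rate for all $T$ at once. The table gives the resulting worst-case trajectory lengths for error $\varepsilon$.

| Learner | Ordinary loss | Robust loss |
|---|---|---|
| Uniform bagging, $b=n$ | $\frac{dT}{\varepsilon}\min\{e^{\Theta(T)},\log\frac1\varepsilon\}$ | $e^{\Theta(T)}\frac d\varepsilon$ |
| Block bagging (optimal) | $\frac{dT}{\varepsilon}$ | $\frac{dT}{\varepsilon}$ |

Both rows use the same base learner. Changing only the resampling rule can thus save a factor exponential in the mixing time.

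## 2 Related Work

Majority votes of ERMs attain the optimal realizable rate for independent data (Hanneke, 2016; Aden-Ali et al., 2024; Rawal & Zhivotovskiy, 2026). Larsen (2023) proved this for the bagging procedure of Breiman (1996). Robust learning requires improper predictors (Montasser et al., 2019), and bagging attains its optimal rate (Montasser, 2026; Hanneke & Shaeiri, 2026). Our block learner applies the binomial bagging of Hanneke & Shaeiri to blocks, with the prefix averaging of Aden-Ali et al. (2023). Treating a whole sequence as one example also appears in Altabaa et al. (2026). These analyses all assume independent examples.

For dependent data, blocking gives uniform, stability, and margin bounds with logarithmic losses (Yu, 1994; Mohri & Rostamizadeh, 2010; Habib & Shihab, 2026). Those losses are at least as large as the entire benefit of voting in ordinary classification. Shihab et al. (2026) state a $\sqrt T$ excess-risk gap for uniform bagging in a noisy autoregressive model, whereas Anonymous (2026) proves the positive results described above. We use neither. Block bootstraps are classical in inference (Künsch, 1989), and López de Prado (2018) warns that overlapping observations make bootstrap voters redundant. We know of no earlier exponential lower bound for bagging, nor of an optimal robust learner for Markov data.

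Our lower bound starts from the hidden-target constructions used against proper learners (Auer & Ortner, 2007; Bousquet et al., 2020) and makes them effective against a vote. Our stability lemma is a supremum-norm version of the bagging stability of Soloff et al. (2024). Hanneke & Shaeiri (2026) note a closely related Rademacher argument. Chain splitting is due to Athreya & Ney (1978) and Nummelin (1978). Minorization from mixing and the mixture representation of the stationary law are also known (Aldous et al., 1997; Hobert & Robert, 2004). The new step in the upper bound is a gradual insertion of the test point into the trajectory.

## 3 The Cost of Uniform Resampling

Let $S=(Z_1,\dots,Z_n)$ be a stationary Markov chain with $Z_t=(X_t,Y_t)\in\mathcal X\times\{-1,1\}$, kernel $P$, and stationary law $\pi$. It has *mixing time at most $T$*, an integer, if
$$\sup_z\|P^T(z,\cdot)-\pi\|_{\rm TV}\le1/4 .$$
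Spaces are standard Borel, and the suprema below are assumed measurable. The letters $c,C$ denote positive universal constants.

Each input has a set $U(x)\ni x$ of allowed perturbations. For a score $F:\mathcal X\to[-1,1]$, define
$$M(F;(x,y))=\inf_{x'\in U(x)}yF(x'),\qquad R_\theta(F)=\pi\{z:M(F;z)\le\theta\}.$$
Write $\widehat R_\theta$ for the same quantity under the empirical law of $S$. The *robust risk* is $R=R_0$, and *ordinary loss* is the case $U(x)=\{x\}$. Ties count as errors, but no lower bound below uses a tie.

Let $\mathcal H$ be a binary class of VC dimension at most $d$. The chain is *realizable* if some $h\in\mathcal H$ has $R(h)=0$. A base learner $\mathcal A$, possibly randomized, is *consistent* if it returns a member of $\mathcal H$ with zero empirical risk whenever one exists.

A *resampling scheme* is a random probability measure $\mu$, independent of the data, on pairs $(I,\omega)$ of an index tuple and a seed. A *voter* is a draw from $\mu$, and the vote is
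$$F_S=\int\mathcal A(S_I,\omega)\,d\mu(I,\omega).$$
In *uniform bagging*, $I$ consists of $b$ independent uniform draws from $[n]$. With $m$ voters, $\mu$ is the empirical measure of $m$ independent pairs. The *full vote*, $m=\infty$, uses their common law.

### 3.1 Matching bounds at every bootstrap size

Put $\tau=bT/n$ and
$$r_\kappa=\min\Big\{1,\ \frac db+\frac{dT}{n}e^{\kappa\tau}\Big\},\qquad r^\circ_\kappa=\min\Big\{1,\ \frac db+\frac{dT}{n}\min\Big(e^{\kappa\tau},\log\frac{en}{dT}\Big)\Big\}.$$

**Theorem 1** (Worst-case risk of uniform bagging). *Let $d\ge2$, $n\ge dT$, and $b\ge1$.*

*(a) For every class of VC dimension at most $d$, every $U$, every consistent base learner, and every realizable chain with mixing time at most $T$, the full vote satisfies $\mathbb ER(F_S)\le Cr_{112}$. For ordinary loss, $\mathbb ER(F_S)\le Cr^\circ_{112}$.*

*(b) There are a finite class of VC dimension at most $d$ and a map $U$ with the following property. For every consistent base learner and every $1\le m\le\infty$, some realizable chain with mixing time at most $T$ gives $\mathbb ER(F_S)\ge cr_1$. The same statement holds for ordinary loss with $cr^\circ_1$.*

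The class in (b) is chosen before the base learner, so no tie-breaking rule or internal randomization avoids the penalty. For ordinary loss the penalty stops growing at $\log(en/dT)$, where the vote has lost its whole advantage over one ERM. For robust loss with $b=n$, the risk can remain constant until $n$ reaches order $dTe^T$.

All our risk upper bounds are proved for $R_{1/8}$ and so transfer to finite votes. Using $m$ voters adds $e^{-cm}$ to the expected risk or failure probability once $m\ge Cd^*$, where $d^*$ is the dual VC dimension. For expected ordinary risk, no condition on $m$ is needed (Appendix B.5).

### 3.2 Omitted windows limit every scheme

The lower bound depends on the scheme through one number. For an index tuple $I$, let
$$D(I)=\#\{s\in\{2-T,\dots,n\}: I\cap[s,s+T-1]=\emptyset\},$$
and let $\overline D$ be its expectation for a voter.

**Theorem 2** (Lower bound for arbitrary resampling). *Let $d\ge2$ and $n\ge dT$, and fix a resampling scheme. There are a finite class of VC dimension at most $d$ and a map $U$, depending only on $(n,T,d,\overline D)$, such that every consistent base learner has*
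$$\mathbb ER(F_S)\ge c\min\{1,\ dT/\overline D\}$$
*on some realizable chain with mixing time at most $T$. For ordinary loss, the same holds with the bound $c\,dT\min\{1/\overline D,\ n^{-1}\log(en/dT)\}$.*

The hard examples are length-$T$ windows of an independent series. The target consists of two hidden candidates in each of $\lfloor d/2\rfloor$ groups, and the series gradually refutes the other candidates. With constant probability, exactly three candidates in a group survive and most voters have seen every refutation. These voters must each choose two of the three, so one candidate wins a majority. It is the wrong one with probability $1/3$ (Appendix A).

Uniform bagging has $\overline D\le ne^{-\tau}+2n/b$. A circular block bootstrap with $n/\ell$ blocks of length $\ell\le T$ obeys the same bound with $b=n/\ell$. Short blocks therefore leave a penalty of at least order $e^{T/\ell}$, subject to the same caps.

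### 3.3 A margin bound for arbitrary base learners

The upper bound does not depend on how the voters are fitted.

**Theorem 3** (Logarithm-free margin bound). *Let the base learner take values in a class of $[-1,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. For every $U$, every chain with mixing time at most $T$, and all $\theta\in\mathbb R$ and $0<\gamma\le1$, the full uniform vote satisfies*
$$\mathbb ER_\theta(F_S)\le5\,\mathbb E\widehat R_{\theta+\gamma}(F_S)+\frac{C\,dT}{\gamma^2n}\,e^{112\tau}.$$

Labels may be noisy, and softly aggregated trees of bounded depth are covered. By Theorem 1(b), the exponential factor is necessary.

The vote changes little when a typical window of length $O(T)$ is rewritten. To use this, we must rewrite the trajectory so that it contains the test point. In a nonreversible chain, a rare state may be reachable only through an approach much longer than $T$, and almost no voter omits the whole approach. We build the approach one mixing time at a time. The intermediate trajectories are individually rare, but their combined density relative to the original law is bounded (Appendix B).

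### 3.4 Reversible chains

The refresh kernel of Anonymous (2026) is $P(z,\cdot)=(1-1/T)\delta_z+\pi/T$. Its penalty is polynomial, but this is not a consequence of reversibility.

**Proposition 4** (Refresh chains and expander walks). *Let $b=n$.*

*(a) On every realizable refresh chain, the full vote of a consistent base learner has $\mathbb ER(F_S)\le CdT^2/n$. Conversely, for each $d\ge2$ and $T$, there is a finite class of VC dimension at most $d$ on which every consistent base learner and every $m$ give worst-case expected ordinary risk at least $c\,dT^2/n$ for all large $n$.*

*(b) For all large $T$ and all $n\le e^{T/30}$, there are a class of VC dimension one, a map $U$, a consistent base learner, and a realizable reversible chain with mixing time at most $T$ such that $\mathbb ER(F_S)\ge c$ for every $m$.*

A refresh trajectory has about $n/T$ independent runs, but a voter omits only order $n/T^2$ of them. In (b), the chain walks on a graph of large girth, so a voter can reconstruct its omitted rows from its drawn rows (Appendix C).

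## 4 When Block Resampling Is Optimal

Fix an even $p\le n$ and cut the trajectory into $p$ contiguous blocks of length $\ell=\lfloor n/p\rfloor$, discarding any remainder. Put the blocks in a uniformly random order, shared by all voters. Each voter draws $k$ uniformly from $\{p/2,\dots,p-1\}$ and keeps each of the first $k$ blocks independently with probability $1/2$. It runs the base learner on the kept examples in chronological order. We call this *block bagging*.

**Theorem 5** (Optimal rate without the mixing time). *Let $d\ge1$, $\delta\in(0,1)$, and $p\ge C(d+\log(1/\delta))$. For every $U$, every consistent base learner, and every realizable chain with mixing time at most $T$, the full block vote satisfies, with probability at least $1-\delta$,*
$$R(F_S)\le CTp/n .$$
*Thus $n=O(T(d+\log(1/\delta))/\varepsilon)$ suffices for risk $\varepsilon$. For classes of VC dimension $d\ge2$ and small $\varepsilon,\delta$, every learner needs this order, already for ordinary loss.*

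On any realizable data set, only $O(d)$ blocks can contain a mistake of the vote trained without them. This count does not depend on the block length. With $p$ a large multiple of $d$, most withheld blocks therefore contain no mistake at all. A withheld block is likely to meet any fixed set of mass $CT/\ell$, which bounds the risk (Appendix D). The mixing time enters only this last step of the analysis.

## 5 Discussion and Conclusion

Dependence has two separate effects on an ensemble. It reduces the available information by a factor $T$, which no learner avoids. It also makes uniformly resampled voters redundant, at a further worst-case cost exponential in $bT/n$. More voters do not reduce the second cost, while long blocks remove it. This is compatible with the positive results of Anonymous (2026), which concern a noisy regime where the rate does not rely on diversity among voters.

The results have limits. The constant in the exponent lies between $1$ and $112$, and we have not optimized it. The lower bounds are worst-case statements over classes and do not predict a gain on a given data set. For reversible chains, the exponential bound is proved for robust loss and one particular ERM. Optimal agnostic robust rates under dependence are not addressed.

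## A Lower Bounds from Overlapping Windows

### A.1 The class and the chain

Fix $\alpha\in(0,1/2]$ and an integer $K\ge1$. Take $G=\lfloor d/2\rfloor$ disjoint groups of $K+2$ *candidates*. A *symbol* is a set of candidates. An input $x$ is a sequence of $T$ symbols, and $A(x)$ denotes their union.

For each set $B$ containing exactly two candidates from every group, define
$$h_B(x)=+1\iff A(x)=\{k\}\text{ for some }k\in B .$$
A shattered set is labeled positive by one $h_B$, and its points must correspond to distinct members of $B$. The VC dimension is therefore at most $2G\le d$. For robust loss, let $U(x)$ contain all inputs obtained by deleting candidates from the symbols of $x$.

Draw the target $B^*$ uniformly. Let $W_{2-T},\dots,W_n$ be independent symbols, each containing every candidate outside $B^*$ independently with probability $\alpha$, and no member of $B^*$. Set
$$X_t=(W_{t-T+1},\dots,W_t),\qquad Y_t=-1 .$$
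Given $B^*$, this chain is realizable for both losses. From any start it is exactly stationary after $T$ steps. It suffices to bound the risk averaged over $B^*$.

The *share* of a candidate is the $\mu$-fraction of voters whose set $B$ contains it. Let $J$ count the groups in which some candidate outside $B^*$ has share above $1/2$, and select one such candidate from each of those groups. The vote makes a robust error whenever a selected candidate lies in $A(x)$. By concavity in $J$,
$$R(F_S)\ge1-(1-\alpha)^{TJ}\ge\frac{J}{2G}\min\{1,\alpha TG\}.\tag{1}$$
It makes an ordinary error whenever $A(x)$ is the singleton of a selected candidate. For ordinary loss, this gives
$$R(F_S)\ge J\alpha T(1-\alpha)^{TGK}\ge J\alpha T/2\qquad\text{if }\alpha TGK\le1/2.\tag{2}$$

### A.2 Proof of Theorem 2

Let $N=n+T-1$ be the number of symbols and $v=n/(dT)\ge1$. For a small universal $c_1$, choose
$$\alpha=\min\{1/2,\ c_1/\overline D\}\ \ \text{(robust)},\qquad \alpha=c_1\min\{1/\overline D,\ \log(ev)/N\}\ \ \text{(ordinary)}.$$
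Put $\rho=(1-\alpha)^N$ and $K=\lfloor1/\rho\rfloor$, so that $1/2\le K\rho\le1$.

In the ordinary case, $\alpha\le c_1$ and $\lambda:=\alpha N\le c_1\log(ev)$. Hence $K\le e^{2\lambda}$, and
$$\max\{\alpha TGK,\ \alpha^2TNGK\}\le\lambda e^{3\lambda}/v\le Cc_1.\tag{3}$$
In particular, (2) applies. By (1) and (2), it remains to prove $\mathbb EJ\ge G/24$. Fix a group.

*Three survivors.* Call a candidate a *survivor* if it occurs in no symbol. The two target candidates always survive. Exactly three candidates in the group survive with probability
$$K\rho(1-\rho)^{K-1}\ge\frac1{2e}>\frac16.\tag{4}$$

*Most voters choose survivors.* Condition on $B^*$ and consider a voter and a candidate $k\notin B^*$ in the group. Call a position $s$ *safe* for $k$ if the voter draws a window containing $W_s$. In the ordinary case, also require that no other candidate occurs within distance $T-1$ of $s$. If $k$ occurs at a safe position, consistency forces the voter to exclude $k$.

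Let $D_k$ be the number of unsafe positions. It is independent of the occurrences of $k$. Moreover $D_k\le D^*$, where $D^*=D(I)$ in the robust case and
$$D^*=D(I)+(2T-1)\sum_s|W_s|$$
in the ordinary case. Put $\kappa_0=1/600$. By the choice of $\alpha$ and (3), a small $c_1$ gives $\alpha\mathbb ED^*\le\kappa_0/200$.

Given $D_k$, the probability that $k$ occurs, but only at unsafe positions, is
$$(1-\alpha)^{N-D_k}-\rho\le\rho(e^{2\alpha D_k}-1).$$
This is at most $3\kappa_0\rho$ when $\alpha D_k\le\kappa_0$. A union bound over $k$ and Markov's inequality yield
$$\Pr\{\text{the voter chooses a nonsurvivor in the group}\}\le3\kappa_0K\rho+\frac{\alpha\mathbb ED^*}{\kappa_0}\le\frac1{100}.\tag{5}$$
The fraction of such voters therefore reaches $1/4$ with probability at most $1/25$.

*One survivor wins.* By (4), with probability at least $1/6-1/25>1/8$, there are exactly three survivors and more than $3/4$ of the voters choose two of them. Their shares then sum to more than $3/2$, so one share exceeds $1/2$. Select such a survivor by a fixed rule. Both this event and the selected survivor are determined by $(S,\mu)$.

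The likelihood of $S$ is the same for every $B^*$ consisting of survivors, and is zero otherwise. Given $(S,\mu)$, the target pair is thus uniform among the three pairs of survivors. The selected survivor lies outside $B^*$ with probability $1/3$. Summing over groups gives $\mathbb EJ\ge G/24$. ∎

### A.3 Proof of Theorem 1(b)

A uniform bootstrap misses $j$ specified times with probability at most $e^{-bj/n}$. Counting full and truncated windows gives
$$\overline D\le ne^{-\tau}+2\sum_{j\ge1}e^{-bj/n}\le ne^{-\tau}+2n/b .$$
The value of $\overline D$ does not depend on $m$. If $\tau\ge1$, then $dT/\overline D\ge\frac12\min\{1,dTe^\tau/n\}$ and $d/b\le dT/n$. Theorem 2 gives both claims.

If $\tau<1$, both rates have order $\min\{1,d/b\}$, and it suffices to treat ordinary loss. Use Appendix A.1 with windows of length one, $K=1$, and $\alpha=1/(36\max\{b,d\})$. Fix a group, and let $S'$ be $S$ with all occurrences of its candidates deleted.

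The pair $(S',\mu)$ is independent of which of the group's three candidates lies outside $B^*$. In the vote computed from $(S',\mu)$, some candidate of the group has share at least $2/3$. Chosen by a fixed rule, it lies outside $B^*$ with probability $1/3$.

A voter's input differs between $S$ and $S'$ with probability at most $b\alpha\le1/36$. The fraction of affected voters thus reaches $1/6$ with probability at most $1/6$. Hence $\mathbb EJ\ge G/6$, and (2) gives $\mathbb ER(F_S)\ge G\alpha/12$. ∎

## B Stability, Regeneration, and Gradual Insertion

We use one standard consequence of Dudley's entropy bound and the covering bound for VC-subgraph classes (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7). Let $\mathcal G$ be a $[-1,1]$-valued class of pseudo-dimension at most $d$, with $d\ge1$. If a random vector $\xi$ satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|_2^2}$ for all $a$, then for all $a$ and all points $x_j$,
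$$\mathbb E\sup_{g\in\mathcal G}\sum_ja_j\xi_jg(x_j)\le C\sqrt d\,\|a\|_2.\tag{6}$$

### B.1 Stability in the supremum norm

**Lemma 6** (Few omissions change the vote). *Let $f$ be a random member of $\mathcal G$. Let $O_1,O_2,\dots$ be finitely many events, each of probability at least $q>0$, whose indicators are independent or negatively associated. Then $s_j=\sup_x|\mathbb E[f(x)\mid O_j]-\mathbb Ef(x)|$ satisfies $\sum_js_j^2\le Cd/q^2$.*

*Proof.* Put $\xi_j=\mathbf 1_{O_j}-\Pr(O_j)$. If the coordinates of $a$ have one sign, negative association and Hoeffding's lemma give $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|_2^2/8}$. For general $a$, separating the two signs by Cauchy–Schwarz gives $e^{\|a\|_2^2/4}$.

Choose arbitrary points $x_j$ and set $a_j=\mathbb E[f(x_j)\mid O_j]-\mathbb Ef(x_j)$. Since $\mathbb E[\xi_jf(x_j)]=\Pr(O_j)a_j$, inequality (6) gives
$$q\|a\|_2^2\le\mathbb E\sum_ja_j\xi_jf(x_j)\le C\sqrt d\,\|a\|_2 .$$
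Take the supremum over the points. ∎

For uniform bagging, the indicators of missing disjoint sets of times are negatively associated, because they are decreasing functions of distinct multinomial counts (Joag-Dev & Proschan, 1983).

### B.2 Regeneration

Set $L=14T$ and $\eta=1/64$.

**Lemma 7** (Minorization). *There is a probability measure $\nu$ with $P^L(z,\cdot)\ge(1-\eta)\nu$ for every $z$.*

*Proof.* Submultiplicativity gives $\|P^{7T}(z,\cdot)-\pi\|_{\rm TV}\le2^{-7}=\eta/2$. Let $a(z,\cdot)$ be the $\pi$-density of the absolutely continuous part of $P^{7T}(z,\cdot)$, truncated at one. Then $\int a(z,w)\pi(dw)\ge1-\eta/2$. The function $g(y)=\int a(w,y)\pi(dw)$ therefore has $\int g\,d\pi\ge1-\eta/2$. Since $st\ge s+t-1$ on $[0,1]^2$,
$$P^L(z,dy)\ge\Big(\int a(z,w)a(w,y)\pi(dw)\Big)\pi(dy)\ge(g(y)-\eta/2)_+\,\pi(dy).$$
The last measure has mass at least $1-\eta$. ∎

Write $P^L=(1-\eta)\nu+\eta Q$ for a kernel $Q$. Iterating $\pi=(1-\eta)\nu+\eta\pi Q$ gives
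$$\pi=\sum_{k\ge0}w_k\,\nu Q^k,\qquad w_k=(1-\eta)\eta^k.\tag{7}$$

Given *skeleton times* $t_j=t_0+jL$, we generate the chain as follows. For each $j\ge1$, toss an independent coin with success probability $1-\eta$. Draw $Z_{t_j}$ from $\nu$ on success and from $Q(Z_{t_{j-1}},\cdot)$ on failure. Fill in the intermediate times by conditionally independent Markov bridges.

A *cycle* runs from a success to the skeleton state just before the next success. Cycles are independent and identically distributed, and by (7) the last state of each has law $\pi$. This also holds for any other kernel that preserves $\pi$ and dominates $(1-\eta)\nu$.

### B.3 Proof of Theorem 3

Put $N=\lfloor n/L\rfloor-1$. If $N<10$, the bound is trivial for large $C$. Otherwise fix an offset $t_0\in[L]$ and use the skeleton $t_0,\dots,t_N$, which lies in $[n]$.

*Local changes.* For $1\le j<N$, let $O_j$ be the event that a voter draws no time in the open interval $(t_{j-1},t_{j+1})$. Then
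$$\Pr(O_j)\ge(1-2L/n)^b\ge e^{-56\tau}.$$
Let $s_j(S)$ be the quantity of Lemma 6 for the voter's output on the fixed sequence $S$, and put $s_N=0$. Applying the lemma separately to odd and even $j$ gives, for every sequence $S$,
$$\sum_js_j(S)^2\le\Sigma:=Cde^{112\tau}.\tag{8}$$
If $S$ and $S'$ agree outside $(t_{j-1},t_{j+1})$, they give the voter identical input on $O_j$. Therefore
$$\|F_S-F_{S'}\|_\infty\le s_j(S)+s_j(S').\tag{9}$$

*Choosing a location.* Let $\zeta_0\sim\nu,\zeta_1,\zeta_2,\dots$ be a $Q$-chain independent of $S$ and its coins. Put $E_k=\{M(F_S;\zeta_k)\le\theta\}$. By (7),
$$\mathbb ER_\theta(F_S)=\sum_kw_k\Pr(E_k).$$
Indices $k>N/2-1$ contribute at most $C/N$.

For the other $k$, let $1\le u\le N-k-1$ and $0\le i\le k$. Define $A^i_{u,k}$ as the event that, among coins $u,\dots,u+k+1$, exactly the coins $u+1,\dots,u+i$ fail. In particular, all of them succeed on $A^0_{u,k}$.

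Let $V=\sum_u\mathbf 1\{A^0_{u,k}\}$. There are at least $N/2$ summands, each with mean $(1-\eta)^{k+2}$. Each is independent of all but at most $2k+3$ summands, so $\operatorname{Var}V\le(2k+3)\mathbb EV$. Chebyshev's inequality gives
$$\Pr(E_k)\le\Pr\{V<\mathbb EV/2\}+\frac{2\,\mathbb E[V\mathbf 1_{E_k}]}{\mathbb EV}\le\frac{8(2k+3)}{N(1-\eta)^{k+2}}+\frac4N\sum_u\Pr(E_k\mid A^0_{u,k}).$$
Multiplying by $w_k$ and summing,
$$\mathbb ER_\theta(F_S)\le\frac CN+\frac4N\sum_{k,u}w_k\Pr(E_k\mid A^0_{u,k}).\tag{10}$$

*Inserting the test point.* Condition on $A^0_{u,k}$ and put $S^{-1}=S$. For $i=0,\dots,k$, obtain $S^i$ from $S^{i-1}$ by replacing the state at $t_{u+i}$ with $\zeta_i$ and redrawing the two adjacent bridges.

In $S^i$, the skeleton state at index $u$ is a fresh $\nu$-draw. The next $i$ states follow $Q$, and the remaining states through index $u+k+1$ are fresh $\nu$-draws. Thus $S^i$ has exactly the conditional law of the trajectory given $A^i_{u,k}$. The final sequence $S^k$ contains $\zeta_k$ at time $t_{u+k}$.

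Define
$$\phi_j(S)=\mathbf 1\{M(F_S;Z_{t_j})\le\theta+\gamma\},\qquad \psi_j(S)=s_j(S)^2+s_{j+1}(S)^2 .$$
By (9) and Cauchy–Schwarz with weights $2^{k-i}$,
$$\|F_{S^k}-F_S\|_\infty^2\le4\sum_{i=0}^k2^{k-i}\big(s_{u+i}(S^{i-1})^2+s_{u+i}(S^i)^2\big).$$
The margin is 1-Lipschitz in the supremum norm. On $E_k$, therefore, either $\phi_{u+k}(S^k)=1$ or this norm exceeds $\gamma$. Markov's inequality and the laws of the $S^i$ give
$$\Pr(E_k\mid A^0_{u,k})\le\mathbb E[\phi_{u+k}\mid A^k_{u,k}]+\frac8{\gamma^2}\sum_{i=0}^k2^{k-i}\,\mathbb E[\psi_{u+i}\mid A^i_{u,k}].\tag{11}$$

*Removing the conditioning.* Since $\Pr(A^i_{u,k})=(1-\eta)^{k+2-i}\eta^i$,
$$\frac{w_k}{\Pr(A^i_{u,k})}=\frac{64}{63}\,63^{-(k-i)} .$$
On $A^i_{u,k}$, the last success at or before index $j=u+i$ is at index $j-i$. For fixed $j$ and fixed $r=k-i$, these events are consequently disjoint as $i$ varies. For all nonnegative functions $g_j$ and each $r\ge0$, it follows that
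$$\sum_{i,u}w_{i+r}\,\mathbb E[g_{u+i}\mid A^i_{u,i+r}]\le\frac{64}{63}\,63^{-r}\sum_{j=1}^{N-1}\mathbb Eg_j(S).\tag{12}$$

Apply (12) to $\phi$ with $r=0$, and to $\psi$ with every $r$. The series $\sum_r(2/63)^r$ converges, and $\sum_j\psi_j\le2\Sigma$ by (8). Substituting (11) into (10) yields
$$\mathbb ER_\theta(F_S)\le\frac{256}{63N}\sum_{j=1}^{N-1}\mathbb E\phi_j(S)+\frac{C\Sigma}{\gamma^2N}.$$
Finally, average over $t_0\in[L]$. Each time appears in at most one skeleton, so the averaged sum is at most $(n/L)\,\mathbb E\widehat R_{\theta+\gamma}(F_S)$. Since $n/L<N+2\le1.2N$, the resulting coefficient is below $5$, and $1/N\le CT/n$. ∎

### B.4 Proof of Theorem 1(a)

*Training margins.* We first show $\widehat R_{1/2}(F_S)\le Cd/b$ for every realizable $S$. This is essentially the key lemma of Montasser (2026), applied to the empirical law.

Let $\Gamma=\{t:M(F_S;Z_t)\le1/2\}$ and $g=|\Gamma|/n$. For $t\in\Gamma$, choose $x_t\in U(X_t)$ with $Y_tF_S(x_t)\le3/5$. A voter misclassifies $x_t$ with probability at least $1/5$.

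The sets $\Gamma_h=\{t\in\Gamma:h(x_t)\ne Y_t\}$ have VC dimension at most $d$. By consistency, the voter's own set contains none of its draws. Symmetrization and (6) give
$$\frac g5\le\mathbb E_I\sup_{h\in\mathcal H}\Big(\frac{|\Gamma_h|}n-\frac1b\sum_{i=1}^b\mathbf 1\{I_i\in\Gamma_h\}\Big)\le\frac{C\sqrt d}{b}\,\mathbb E_I\sqrt{\#\{i:I_i\in\Gamma\}}\le C\sqrt{\frac{dg}b}.$$
Hence $g\le Cd/b$. Theorem 3 with $\theta=1/8$ and $\gamma=3/8$ now gives $\mathbb ER_{1/8}(F_S)\le Cr_{112}$.

*The cap for ordinary loss.* For $\tau<1$, the two rates have the same order. Suppose $b\ge n/T$. We may also suppose that $n/(dT)$ exceeds a large constant.

Extend the voter's draws to an infinite sequence, and take an independent $\Lambda\sim\mathrm{Poisson}(n/(2T))$. Then $\Pr(\Lambda>b)\le2T/n$. The first $\Lambda$ draws mark each time independently with probability $1-e^{-1/(2T)}\ge1/(3T)$. Extend the chain to all nonnegative times and the marks beyond $n$.

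Put $t_0=0$, and let $t_{j+1}$ be the first marked time at least $t_j+L$. The gaps are independent and identically distributed, with mean at most $17T$ and variance at most $9T^2$. Thus $(Z_{t_j})$ is a Markov chain whose kernel preserves $\pi$ and dominates $(1-\eta)\nu$. Split it as in Appendix B.2.

Let $j_0=\lfloor n/(34T)\rfloor$ and $k=\lfloor j_0/2\rfloor$. By Chebyshev's inequality, except with probability $CT/n$, we have $\Lambda\le b$, $t_{j_0}\le n$, and more than $k$ successes among the first $j_0$ coins. The voter has then drawn the last states of the first $k$ cycles, which form an independent sample from $\pi$.

For $k\ge d$ independent examples, the expected maximum error of a consistent member of $\mathcal H$ is at most $C(d/k)\log(ek/d)$ (Blumer et al., 1989). A voter's expected error is therefore at most $C(dT/n)\log(en/dT)$. A margin of at most $1/8$ requires a fraction $7/16$ of the voters to err, so the same bound holds for $\mathbb ER_{1/8}(F_S)$. ∎

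### B.5 Finitely many voters

Condition on the data and, for block bagging, on the block order. Let $F$ be the full vote and $F^{(m)}$ the average of $m$ independent voters. If $m\ge Cd^*$, uniform convergence over the dual class gives $\|F^{(m)}-F\|_\infty\le1/8$ with probability at least $1-e^{-cm}$, as in Moran & Yehudayoff (2016). On this event, $R(F^{(m)})\le R_{1/8}(F)$. For ordinary loss, Hoeffding's inequality at each input gives $\mathbb ER(F^{(m)})\le R_{1/8}(F)+e^{-m/128}$ for every $m$.

## C Reversible Chains

### C.1 Proof of Proposition 4(a)

*Upper bound.* We may assume $n\ge3$. A voter omits a given time with probability $(1-1/n)^n\in[1/4,1/e]$. Consistency therefore gives every training example margin at least $1-2/e>1/4$. Lemma 6, applied to the omission of single times, gives $\sum_ts_t(S)^2\le Cd$.

Condition on the refresh times, and call $t$ *isolated* if the chain refreshes at both $t$ and $t+1$. Replacing an isolated $Z_t$ by an independent test point $Z$ produces a sequence $S'$ with the same conditional law as $S$. If $M(F_S;Z)\le1/8$, then $s_t(S)+s_t(S')\ge1/8$, as in (9). The conditional probability of this event is at most $256$ times the conditional mean of $s_t(S)^2$.

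Averaging over the $V$ isolated times bounds the conditional expectation of $R_{1/8}(F_S)$ by $Cd/(V+1)$. This is trivially true when $V=0$. Considering even times shows that $V$ dominates $\mathrm{Bin}(\lfloor(n-1)/2\rfloor,T^{-2})$. Hence $\mathbb E[1/(V+1)]\le2T^2/n$.

*Lower bound.* Use the class of Appendix A.1 with inputs consisting of one symbol, and draw a new symbol at each refresh. With $\kappa_0$ as in Appendix A.2, set
$$c_2=\kappa_0/400,\qquad \alpha=c_2T^2/n,\qquad K=\lfloor e^{c_2T}\rfloor .$$
Let $n\to\infty$ with $d$ and $T$ fixed. Condition on the refresh times and repeat Appendix A.2, with runs in place of positions. A run is safe for $k$ if the voter draws from it and its symbol contains no other candidate.

The number $N$ of runs satisfies $N/n\to1/T$ in probability, so $\rho=(1-\alpha)^N\to e^{-c_2T}$. By bounded convergence, the probability of three survivors eventually exceeds $1/6$, and $\limsup\mathbb E[K\rho]\le1$.

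Apart from the first and last runs, the expected number of runs of any given length $j$ is at most $n/T^2$. Each is missed with probability at most $e^{-j}$. The number $D$ of missed runs therefore has $\mathbb ED\le2+n/T^2$. Taking $D^*=D+\sum_s|W_s|$ gives
$$\alpha\mathbb ED^*\le c_2+2\alpha+\alpha^2nGK\longrightarrow c_2 .$$
Thus the bound $1/100$ in (5) holds for large $n$. The symmetry argument is unchanged, so $\mathbb EJ\ge G/24$. Inequality (2), with window length one, gives $\mathbb ER(F_S)\ge G\alpha/48$. ∎

### C.2 Proof of Proposition 4(b)

Put $k=\lfloor T/13\rfloor\ge2$, and let $q$ be a power of two, large in terms of $n$. Morgenstern (1994) constructs a $(q+1)$-regular graph on a vertex set $V$ of size $q^{6k}-q^{2k}$ with two properties. Its girth is at least $\frac23\log_q|V|$, which exceeds $2k+2$. Apart from one eigenvalue $q+1$, all its adjacency eigenvalues have modulus at most $2\sqrt q$.

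Let $X_t$ be stationary simple random walk on this graph, with all labels $-1$. For $q\ge16$, its total-variation distance from stationarity after $13k$ steps is at most $\frac12q^{3k}q^{-13k/4}\le1/4$ from every start.

Fix $V_0\subset V$ of density between $1/100$ and $1/50$. Add one input $x_A$ for each $A\subseteq V_0$. The class consists of the constant $-1$ and the functions $h_A$ that are positive only at $x_A$. It has VC dimension one. For $v\in V_0$, let
$$U(v)=\{v\}\cup\{x_A:v\notin A\},$$
and leave all other inputs unperturbed.

The *hull* of a sample consists of its vertices and all shortest paths of length at most $k$ between them. The base learner returns $h_A$, where $A$ is the intersection of the hull with $V_0$. This is consistent, because $A$ contains every sampled vertex of $V_0$.

Except with probability $n^2/q$, the walk satisfies
$$\operatorname{dist}(X_s,X_t)\ge\min\{t-s,\ k+1\}\qquad\text{for all }s<t .$$
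Indeed, if the inequality holds for $(s,t-1)$, the girth bound leaves at most one next vertex that violates it for $(s,t)$.

Except with probability $ne^{-k}$, a voter misses no $k$ consecutive times. When both events hold, its hull is exactly the part of the walk between its first and last draws. The expected number of times outside this part is below two. These times include a vertex of $V_0$ with probability at most $1/25$.

For large $T$ and $q$, a voter therefore returns $h_{A^*}$, with $A^*=V_0\cap\{X_1,\dots,X_n\}$, except with probability $1/10$. With probability at least $4/5$, more than half of the voters do so. The vote then makes a robust error on all of $V_0\setminus A^*$, which has mass at least $1/200$. ∎

## D Optimality of Block Bagging

### D.1 Upper bound in Theorem 5

If $\ell<10L$, the bound is trivial, so assume $\ell\ge10L$. For a set $\Lambda$ of blocks, let $F_\Lambda$ be the mean output when each block of $\Lambda$ is kept independently with probability $1/2$. Let $\sigma$ be the random order, and put
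$$\Lambda_k=\{\sigma(1),\dots,\sigma(k)\},\qquad F_k=F_{\Lambda_k},\qquad h=p/2 .$$
The full vote is $F_S=h^{-1}\sum_{k=h}^{p-1}F_k$. Let $E_k$ indicate that block $\sigma(k+1)$ contains an example with $M(F_k;\cdot)\le1/2$. We bound $\sum_kE_k$ from above by revealing the order backwards, and from below by revealing the data forwards.

*Few withheld blocks contain a low margin.* Call $j\in\Lambda$ *exposed* if block $j$ contains an example $(x,y)$ with $M(F_{\Lambda\setminus j};(x,y))\le1/2$. Then $yF_{\Lambda\setminus j}(x')\le3/5$ for some $x'\in U(x)$. Consistency gives
$$yF_\Lambda(x')=\tfrac12\big(1+yF_{\Lambda\setminus j}(x')\big),$$
so $\|F_\Lambda-F_{\Lambda\setminus j}\|_\infty\ge1/5$. By Lemma 6 with $q=1/2$, at most $Cd$ blocks of $\Lambda$ are exposed.

Given $S$ and $\sigma(k+2),\dots,\sigma(p)$, the block $\sigma(k+1)$ is uniform in $\Lambda_{k+1}$, and all $E_{k'}$ with $k'>k$ are determined. The conditional mean of $E_k$ is therefore at most $Cd/h\le1/200$, by the assumption on $p$. Azuma's inequality gives, except with probability $e^{-cp}$,
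$$\sum_kE_k\le h/100.\tag{13}$$

*A withheld block detects a large error set.* Split the chain with $t_0=1$ as in Appendix B.2. Suppose a block contains the skeleton indices $a,\dots,a'$. Call it *sealed* if coins $a+1$ and $a'$ both succeed. Its *core* consists of the skeleton states with indices $a+1,\dots,a'-1$. The core has $u\ge\ell/L-3\ge\ell/(2L)$ states.

Condition on these two coins for every block. The core of a sealed block is then a split chain started from $\nu$. It is independent of all observations in other blocks, since those depend only on skeleton states with index at most $a$ or at least $a'$, and on independent bridge randomness.

Extend this core to an infinite split chain with fresh coins. Each of its first $u$ states ends a cycle with probability $1-\eta$. By Markov's inequality, at least half of them do, except with probability $2\eta=1/32$. The last states of cycles are independent with law $\pi$. The core thus misses a fixed set of mass $r>4L/\ell$ with probability at most
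$$1/32+(1-r)^{u/2}\le1/32+1/e<1/2 .$$

Call $k$ *bad* if $R_{1/2}(F_k)>4L/\ell$. Let $\mathcal G_k$ be generated by $\sigma$, the sealing coins, and the observations in the blocks of $\Lambda_k$. Then $F_k$ is $\mathcal G_k$-measurable, $E_k$ is $\mathcal G_{k+1}$-measurable, and
$$\mathbb E[E_k\mid\mathcal G_k]\ge\tfrac12\mathbf 1\{k\text{ is bad and }\sigma(k+1)\text{ is sealed}\}.$$
By Azuma's inequality, except with probability $e^{-cp}$, these conditional means sum to at most $\sum_kE_k+h/100$. Together with (13), this allows at most $4h/100$ bad indices whose next block is sealed.

Blocks are unsealed independently, each with probability at most $1/32$. Except with probability $e^{-cp}$, at most $6h/100$ of the blocks $\sigma(h+1),\dots,\sigma(p)$ are unsealed. Hence at most $h/10$ indices are bad, with probability at least $1-3e^{-cp}\ge1-\delta$.

*Averaging.* The margin is concave in the score and is at least $-1$. If $M(F_S;z)\le1/8$, then at least $h/4$ indices have $M(F_k;z)\le1/2$. At least $3h/20$ of these are not bad. Integrating over $z$ gives
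$$R_{1/8}(F_S)\le\frac{20}{3}\cdot\frac{4L}{\ell}\le\frac{CTp}{n}.$$
∎

### D.2 Lower bound in Theorem 5

A refresh chain with refresh time $T'=\max\{1,T/2\}$ has mixing time at most $T$. By Markov's inequality, with probability at least $1/2$ it uses no more than $1+4n/T$ independent draws from $\pi$.

Suppose a learner has ordinary risk at most $\varepsilon$ with probability $1-\delta$ on every realizable chain of this form. Simulate refresh times conditioned on the event above, and fill the runs with independent examples. This produces a learner with failure probability at most $2\delta$ that uses at most $1+4n/T$ independent examples. For $d\ge2$ and small $\varepsilon,\delta$, any such learner needs $c(d+\log(1/\delta))/\varepsilon$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). Therefore $n\ge cT(d+\log(1/\delta))/\varepsilon$. ∎
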